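# A Sharp Threshold for One-Shot Strategic Classification Under Unknown Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who can deploy only one classifier, and who is unsure what manipulation costs its users, would like to minimize the worst-case risk over a set of plausible costs. Rosenfeld and Rosenfeld (2024) gave efficient algorithms for a *regularized* version of this problem. We show that the penalty they need can turn zero error into chance-level error, and we determine when it can be removed. Suppose costs are weighted $\ell_p$ norms and the $i$-th weight is known up to a factor $\rho_i$. If $p=1$ or $\rho_{\max}^{1/p}\le\rho_{\min}$, we efficiently learn the *unregularized* minimax classifier at the optimal rate $O(n^{-1/2})$, with a constant independent of the dimension and the costs. For all other values of $(p,\rho_{\min},\rho_{\max})$ the problem is NP-hard, and we give an approximation scheme. For every norm and uncertainty set, our method needs less regularization than before and reduces the time to reach accuracy $\epsilon$ from $\tilde O(\epsilon^{-4})$ to $O(\epsilon^{-2})$.

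## 1 Introduction

People who are scored by a classifier often change their features in order to be accepted. *Strategic classification* (Hardt et al., 2016) asks for rules that remain accurate after these changes. How far people will go depends on what the changes cost them, and the learner rarely knows this exactly. When a rule is fixed by law or policy, there may also be no chance to find out by trial and error.

Rosenfeld and Rosenfeld (2024), henceforth RR, formalized this *one-shot* problem as minimizing the worst-case strategic hinge risk over an uncertainty set of costs. That objective is non-convex. They therefore add a dual norm penalty large enough to make it convex, and their main theorems give convergence to the optimum of the penalized problem.

The penalty does not shrink with more data, more computation, or better knowledge of the cost. We show that it also makes the objective depend only on the cheapest cost in the set, and that it can force a constant classifier on a problem with a perfect solution. This leaves open whether the original minimax problem can be solved efficiently.

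We answer this question for weighted $\ell_p$ costs whose weights lie in intervals. The answer depends on how *evenly* the uncertainty is distributed over features. Measure each interval's width on a logarithmic scale. For $1<p<\infty$, the problem is tractable when these widths are within a factor $p$ of each other, however large they are, and it is NP-hard otherwise. For $p=1$ and $p=\infty$ it is always tractable.

Our approach is to move all dependence on the costs out of the loss and into one constraint. The constraint involves a difference of two dual norms, which for $p>1$ is convex exactly up to the threshold above. Since the loss no longer involves the costs, the sample complexity is that of ordinary hinge loss minimization. Beyond the threshold, and for arbitrary norms, the same algorithm still improves on RR's guarantees.

### 1.1 Related work

**Unknown costs.** Most work on unknown responses learns from repeated deployments (Dong et al., 2018; Ahmadi et al., 2021; Shao et al., 2023). To our knowledge, RR's Theorems 5.2 and 5.3 are the best existing guarantees for the one-shot problem. Alhanouti et al. (2026) extend their model to decision-dependent uncertainty, using relaxations whose gap is assessed numerically. The strategic hinge loss is due to Levanon and Rosenfeld (2022). That a *known* cost can be offset by shifting the bias is familiar (see RR, Appendix G), and our change of variables extends this idea.

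**Computational boundaries.** The closest result in spirit is due to Sundaram et al. (2021). For known costs and heterogeneous users, they show that strategic linear classification is tractable when preferences are suitably adversarial and NP-hard otherwise. Our users share one unknown cost, and our boundary concerns the shape of the uncertainty set.

**Tools we borrow.** Our optimizer combines stochastic descent-ascent (Nemirovski et al., 2009) with the feasibility steps of Polyak (1969). Related combinations appear in Garber and Kretzu (2022) and Hutchinson and Alizadeh (2025). For $p=2$, our convexity criterion is the classical condition for a ball to roll freely inside an ellipsoid (see Schneider, 2014, §3.2). Our reduction builds on the hardness of maximizing a norm over a polytope (Bodlaender et al., 1990). The approximation scheme enumerates small subsamples, as in Ben-David and Simon (2000), and uses randomized rounding (Raghavan and Thompson, 1987).

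## 2 Preliminaries

**Notation.** The learner sees $n$ i.i.d. unmanipulated examples $(x,y)\in\mathbb R^d\times\{\pm1\}$ with $\|x\|_2\le X$. Let $\tau=\Pr(y=1)$. A classifier $(\beta,b)$ accepts $x$ when $\beta^\top x+b\ge0$. The weights lie in a closed convex set $\mathcal B\ni0$ contained in the Euclidean ball of radius $B$. The bias is unrestricted. RR keep it bounded, so allowing all biases can only lower the benchmarks we compete with. For a failure probability $\delta$, set
$$M=1+BX,\qquad \epsilon_n=M\sqrt{\ln(3/\delta)/n}.$$
Running times count arithmetic operations.

**Costs and responses.** We use RR's model. A cost $c$ is given by a norm and a positive definite matrix $\Sigma$. A user who wants to be accepted is willing to move to $x'$ if $\|\Sigma^{1/2}(x'-x)\|<u_*$, and unwilling if this length exceeds $u_*$. By duality, the available gain in score is
$$h_c(\beta)=u_*\|\Sigma^{-1/2}\beta\|_*.$$
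We call $b+h_c(\beta)$ the *offset* under $c$. The user ends up accepted if $\beta^\top x+b+h_c(\beta)$ is positive and rejected if it is negative. Our results hold under any treatment of ties.

**Uncertainty sets.** For a compact set $\mathcal C$ of cost matrices, define
$$h_+=\max_{c\in\mathcal C}h_c,\qquad h_-=\min_{c\in\mathcal C}h_c,\qquad \Delta=h_+-h_-.$$
We call $\Delta$ the *spread*. Let $U$ satisfy $h_+(\beta)\le U\|\beta\|_2$ for all $\beta$. When $\mathcal B$ is the ball, RR's assumptions allow $U=u_*$.

RR's algorithms use *boxes*, in which $\Sigma=\mathrm{diag}(\sigma_i^2)$ and $\sigma_i\in[\sigma_{i\ell},\sigma_{iu}]$. If the norm is $\ell_p$, we speak of an *$\ell_p$ box*. Writing $1/p+1/q=1$ and $\circ$ for the entrywise product, we then have
$$h_\pm(\beta)=\|a^\pm\circ\beta\|_q,\qquad a_i^+=u_*/\sigma_{i\ell},\qquad a_i^-=u_*/\sigma_{iu}.$$
The *uncertainty ratios* are $\rho_i=a_i^+/a_i^-\ge1$, with extremes $\rho_{\min}$ and $\rho_{\max}$.

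### 2.1 The Minimax Objective and Existing Guarantees

Let $H(\beta,s)=\mathbb E(1-y(\beta^\top x+s))_+$ be the ordinary hinge risk. It is jointly convex, and its slopes in $s$ lie in $[-\tau,1-\tau]$. The strategic hinge risk is $R^c(\beta,b)=H(\beta,b+h_c(\beta))$, which upper bounds the strategic error $R^c_{0\text{-}1}(\beta,b)$. Define
$$F=\max_{c\in\mathcal C}R^c,\qquad \mathrm{OPT}_\lambda=\inf_{\beta\in\mathcal B,\,b}\ \max_{c\in\mathcal C}\big[R^c(\beta,b)+\lambda h_c(\beta)\big].$$
The value $\mathrm{OPT}_\lambda$ is nondecreasing in $\lambda$. Our target is $\mathrm{OPT}:=\mathrm{OPT}_0=\inf F$.

RR compete with $\mathrm{OPT}_\lambda$ for $\lambda\ge\tau$; the penalty is implicit in the notation of their Section 5. After $T$ iterations, their stochastic method has expected excess risk
$$O\!\left(\frac{LB}{\sqrt T}+B(X+u_*)\sqrt{\frac{\ln TD}{T}}\right).\tag{1}$$
Here $D$ is a diameter of $\mathcal C$, and $L\le X+u_*\max\{1,d^{1/2-1/p}\}$ for $\ell_p$ costs. Each iteration processes $\Theta(TD/\ln T)$ costs. Their full-batch method has excess risk $O(T^{-1/2}+n^{-1/2})$ after $T$ passes. Both bounds give time $\tilde O(\epsilon^{-4})$ for accuracy $\epsilon$.

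## 3 The Price of Regularizing, and of Not Regularizing

We first show that the gap between $\mathrm{OPT}_\tau$ and $\mathrm{OPT}$ matters. Proofs for this section are in Appendix A.

**Proposition 3.1.** *For $\lambda\ge\tau$, the regularized objective equals $H(\beta,b+h_+(\beta))+\lambda h_+(\beta)$. Moreover, there is a one-dimensional instance with $\mathrm{OPT}=0$ on which, for every $\lambda\ge\tau$, we have $\mathrm{OPT}_\lambda=1$ and every regularized minimizer has error $1/2$.*

Thus the regularized objective ignores $h_-$ altogether.

**Hardness results.** One might hope to drop the penalty in all cases. This is impossible when the uncertainty is too uneven.

**Theorem 3.2.** *Fix rationals $1<p<\infty$, $\rho_-\ge1$ and $\rho_+>\rho_-^p$. Consider $\ell_p$ boxes with $\rho_{\min}=\rho_-$, $\rho_{\max}=\rho_+$ and $U=1$, and uniform distributions on given finite sets with $X=3$. Let $\mathcal B$ be the ball of radius $B$. For some $\epsilon=1/\mathrm{poly}(d)$, it is NP-hard to distinguish $\mathrm{OPT}=0$ from each of the following:*

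1. *$\mathrm{OPT}\ge\epsilon$, where $B=1$;*
2. *every linear classifier, of any norm, has $\max_cR^c_{0\text{-}1}\ge\epsilon$, where $B=\mathrm{poly}(d)$.*

The second part shows that the difficulty persists if we only ask for a linear classifier whose worst-case *error* is at most $\mathrm{OPT}+\epsilon$.

## 4 Reducing the Uncertainty Set to One Constraint

We now show that the condition in Theorem 3.2 is the only obstacle. Proofs are in Appendix B.

### 4.1 Solving the Inner Max

RR find the worst cost by sorting the sample or by discretizing $\mathcal C$. In fact two evaluations suffice.

**Lemma 4.1.** *$F(\beta,b)$ is the maximum of $H(\beta,\cdot)$ over $[b+h_-(\beta),\,b+h_+(\beta)]$, and this maximum is attained at an endpoint.*

### 4.2 Solving the Outer Min

Take the two endpoints $s,t$ as variables. The objective becomes $\max\{H(\beta,s),H(\beta,t)\}$, which is convex, and the costs enter only through the requirement $t-s=\Delta(\beta)$. Widening the interval never helps, so we may relax this to $t-s\ge\Delta(\beta)$. The resulting problem is convex whenever the spread is.

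**Lemma 4.2.** *For an $\ell_p$ box with $1<p\le\infty$, the spread is convex if and only if $\rho_{\max}^{1/p}\le\rho_{\min}$.*

The spread is also convex, for any norm, when only the overall scale of the cost is unknown. For $p=2$, simultaneous diagonalization extends the lemma to matrix intervals $\Sigma_\ell\preceq\Sigma\preceq\Sigma_u$, with $\rho_i^2$ the eigenvalues of $\Sigma_\ell^{-1}\Sigma_u$.

**Convex upper bounds.** When the spread is not convex, we replace it by a larger function that is.

**Definition 4.3.** A *majorant* is a convex, $2U$-Lipschitz function $g\ge\Delta$ with $g(0)=0$. Its *value* is
$$V(g)=\inf\big\{\max\{H(\beta,s),H(\beta,t)\}:\ \beta\in\mathcal B,\ t-s\ge g(\beta)\big\}.$$

**Lemma 4.4.** *$V(g)$ is attained with $s,t\in[-M,M]$, and $\mathrm{OPT}$ is attained with all offsets in $[-M,M]$. For all $\beta\in\mathcal B$ and $b\in\mathbb R$,*
$$V(g)\le F(\beta,b)+\tau(1-\tau)\big(g(\beta)-\Delta(\beta)\big).$$

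## 5 Efficiently Learning the Minimax Classifier

### 5.1 Reaching the Optimal Rate

We work in the coordinates $z=(\beta/B,\,s/M,\,t/M)\in Z:=(\mathcal B/B)\times[-1,1]^2$. For the $i$-th example and $\theta\in[0,1]$, define the loss and the constraint
$$f_i(z,\theta)=\frac{(1-\theta)(1-y_i(\beta^\top x_i+s))_++\theta\,(1-y_i(\beta^\top x_i+t))_+}{M},\qquad \chi(z)=\frac{g(\beta)+s-t}{M}.$$
Below, $\Pi$ is Euclidean projection and $\nabla$ denotes any subgradient.

> **Algorithm 1: Descent-ascent with repair steps**
>
> **Input:** a majorant $g$ and $n$ examples. Set $\eta=n^{-1/2}$, $z=0$, $\theta_1=1/2$.
>
> For $i=1,\dots,n$:
> 1. While $\chi(z)>\eta$, *repair*: $z\gets\Pi_Z\big(z-\chi(z)\nabla\chi(z)/\|\nabla\chi(z)\|_2^2\big)$.
> 2. Set $z_i=z$, then $z\gets\Pi_Z\big(z_i-\eta\nabla_zf_i(z_i,\theta_i)\big)$.
> 3. Set $\theta_{i+1}=\Pi_{[0,1]}\big(\theta_i+\eta\,\partial_\theta f_i(z_i,\theta_i)\big)$.
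>
> Let $(\hat\beta,\bar s,\bar t)$ correspond to $\frac1n\sum_iz_i$. **Return** $\hat\beta$ and $\hat b=\bar t-h_+(\hat\beta)$.

Repair steps use no data. This is why the costs affect the running time but not the statistical rate.

**Theorem 5.1 (Main theorem).** *Choose $\kappa$ from any applicable row.*

| Uncertainty set | $\kappa$ |
|---|---|
| $\ell_p$ box, $1<p\le\infty$ | $\big(1-\rho_{\min}/\rho_{\max}^{1/p}\big)_+$ |
| $\ell_1$ box | $0$ |
| any norm, convex spread | $0$ |
| any norm, any compact set | $1$ |

*Algorithm 1 with a suitable majorant (for $\ell_1$ boxes, the best of $2d$ runs) returns $(\hat\beta,\hat b)$ such that, with probability at least $1-\delta$,*
$$\max_{c\in\mathcal C}R^c_{0\text{-}1}(\hat\beta,\hat b)\ \le\ F(\hat\beta,\hat b)\ \le\ \mathrm{OPT}_{\kappa\tau(1-\tau)}+O\!\left((1+BX)\sqrt{\frac{\ln(3/\delta)}{n}}\right).$$
*On the same event, each run takes $O\big(n(1+BU/M)^2\sqrt{\ln(3/\delta)}\big)$ steps. The hidden constants are absolute.*

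The proof is in Appendix C. The theorem improves on RR's in three ways.

- **Benchmark.** The penalty coefficient falls from $\tau$ to $\kappa\tau(1-\tau)$. It is zero for $\ell_p$ boxes whenever $p=1$ or $\rho_{\max}^{1/p}\le\rho_{\min}$. By Theorem 3.2, no polynomial-time learner of linear classifiers achieves this for any other rational triple $(p,\rho_{\min},\rho_{\max})$ unless $\mathrm{NP}=\mathrm{RP}$.
- **Rate.** Compared with (1), the logarithm and all dependence on $u_*$, $D$ and $d$ are gone.
- **Time.** For an $\ell_p$ box and a ball $\mathcal B$, a step takes $O(d)$ operations. At constant confidence, accuracy $\epsilon$ therefore costs $O(d(M+BU)^2/\epsilon^2)$ per run. In general, a step needs a value and subgradient of $g$ and a projection onto $\mathcal B$.

The rate $M/\sqrt n$ is optimal even when the cost is known. This follows from classical lower bounds (Appendix C.3).

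### 5.2 Approximating the Optimum Beyond the Threshold

RR treat the scale parameters as constants. In that regime, we can come arbitrarily close to the unregularized optimum for *every* $\ell_p$ box.

**Theorem 5.2.** *Fix $1<p<\infty$, the bounds $B,X,U$, and $\gamma\in(0,1/2]$. Let $\mathcal B$ be the ball. There is a randomized algorithm with expected running time $(nd)^{O(1)}$ which, for every $\ell_p$ box, returns $(\hat\beta,\hat b)$ such that with probability at least $1-\delta$,*
$$\max_cR^c_{0\text{-}1}(\hat\beta,\hat b)\le\frac{\mathrm{OPT}}{1-\gamma}+O(\epsilon_n),\qquad F(\hat\beta,\hat b)\le\mathrm{OPT}+\gamma+O(\epsilon_n).$$
*The constants in $O(\epsilon_n)$ are absolute. The running time's exponent depends on the fixed parameters.*

The proof is in Appendix D. The exponent is large, so the result is mainly of theoretical interest. Unless $\mathrm{NP}=\mathrm{RP}$, the two parts of Theorem 3.2 rule out running times that are also polynomial in $1/\gamma$ or in $B$, respectively.

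## 6 Conclusion

For $\ell_p$ boxes, one inequality between the uncertainty ratios separates the tractable one-shot problems from the hard ones, with $\ell_1$ costs always tractable. On the tractable side, no penalty is needed and the statistical rate is that of non-strategic learning. We have not characterized tractability for other norms, and our hardness results do not cover learners that deploy nonlinear classifiers. Both questions remain open.

## Impact Statement

These results are theoretical. They assume rational users whose shared cost lies in the chosen set, and they concern accuracy alone. An accurate classifier may still require qualified users to spend effort to be accepted, and any application should assess that burden separately.

## References

- Ahmadi, S., Beyhaghi, H., Blum, A., and Naggita, K. The strategic perceptron. *EC*, 2021.
- Alhanouti, S., Bayraksan, G., and Naghizadeh, P. Robust strategic classification under decision-dependent cost uncertainty. arXiv:2606.30136, 2026.
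- Bartlett, P. and Mendelson, S. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 2002.
- Ben-David, S. and Simon, H. U. Efficient learning of linear perceptrons. *NIPS*, 2000.
- Bodlaender, H., Gritzmann, P., Klee, V., and van Leeuwen, J. Computational complexity of norm-maximization. *Combinatorica*, 1990.
- Devroye, L., Györfi, L., and Lugosi, G. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
- Dong, J., Roth, A., Schutzman, Z., Waggoner, B., and Wu, Z. S. Strategic classification from revealed preferences. *EC*, 2018.
- Garber, D. and Kretzu, B. New projection-free algorithms for online convex optimization with adaptive regret guarantees. *COLT*, 2022.
- Hardt, M., Megiddo, N., Papadimitriou, C., and Wootters, M. Strategic classification. *ITCS*, 2016.
- Hutchinson, S. and Alizadeh, M. Constrained online convex optimization with Polyak feasibility steps. arXiv:2502.13112, 2025.
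- Levanon, S. and Rosenfeld, N. Generalized strategic classification and the case of aligned incentives. *ICML*, 2022.
- Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.
- Polyak, B. T. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.*, 1969.
- Raghavan, P. and Thompson, C. Randomized rounding. *Combinatorica*, 1987.
- Rosenfeld, E. and Rosenfeld, N. One-shot strategic classification under unknown costs. *ICML*, 2024. arXiv:2311.02761.
- Schneider, R. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge, 2014.
- Shao, H., Blum, A., and Montasser, O. Strategic classification under unknown personalized manipulation. *NeurIPS*, 2023.
- Sundaram, R., Vullikanti, A., Xu, H., and Yao, F. PAC-learning for strategic classification. *ICML*, 2021.
- Zhang, T. Statistical behavior and consistency of classification methods based on convex risk minimization. *Ann. Statist.*, 2004.

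## A Proofs of the Negative Results

### A.1 Proof of Proposition 3.1

The slopes of $H(\beta,\cdot)$ are at least $-\tau$. Hence $k\mapsto H(\beta,b+k)+\lambda k$ is nondecreasing, which gives the first claim.

For the second, let $y$ be uniform, $x=y$, $\mathcal B=[-2,2]$, $a^-=2$ and $a^+=3$. The classifier $(2,-5)$ has offsets in $[-1,1]$, so $F(2,-5)=0$. Dropping positive parts gives $H(\beta,s)\ge1-\beta$. For $\lambda\ge1/2$, the regularized objective is therefore at least $1-\beta+\frac32|\beta|$, which exceeds $1$ unless $\beta=0$. It equals $1$ at $(0,0)$. So every minimizer is constant and has error $1/2$. ∎

### A.2 Proof of Theorem 3.2

Define the nonnegative function
$$\psi(r)=(\rho_+^q+\rho_-^qr^q)^{1/q}-(1+r^q)^{1/q},\qquad r\ge0.$$
As a function of $r^q$ it is continuously differentiable, with derivative $(\rho_-^q\rho_+^{1-q}-1)/q$ at zero. This is negative because $\rho_+>\rho_-^p$. So there are constants $r_0,C_0\in(0,1]$ with
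$$\psi(r)-\psi(\tilde r)\ge C_0(\tilde r^q-r^q)\qquad\text{for }0\le r\le\tilde r\le r_0.\tag{2}$$
Also $\psi(r)+r$ is nondecreasing, since $(1+r^q)^{1/q}$ is $1$-Lipschitz.

**Encoding a formula.** Take a 3SAT formula on $m$ variables, with distinct clauses and three distinct variables per clause. We may assume $m$ exceeds any fixed constant, and in particular that $m^{-1/p}\le r_0$. List vectors $w_1,w_2,\ldots\in\mathbb R^m$ as follows. Include all $\pm e_i$. For each clause, include the vector with entry $-1$ at its positive literals, $+1$ at its negative literals, and $0$ elsewhere. Let $P=\{v:w_j^\top v\le1\ \forall j\}\subseteq[-1,1]^m$, and put
$$\nu(v)=\max_j(w_j^\top v-1)_+,\qquad \Phi(v)=\nu(v)+\tfrac12\psi(\|v\|_q/m),\qquad \Phi_0=\tfrac12\psi(m^{-1/p}).$$

A satisfying assignment $v\in\{\pm1\}^m$ lies in $P$ and has $\Phi(v)=\Phi_0$.

Suppose instead that the formula is unsatisfiable. For any $v$, the point $v'=v/(1+\nu(v))$ lies in $P$. Its sign pattern, with zeros assigned arbitrarily, falsifies some clause. That clause's constraint says that three of the $|v'_i|$ sum to at most $1$. Hence $\|v'\|_q^q\le m-2$. Since $0\le(\|v\|_q-\|v'\|_q)/m\le\nu(v)$, we get from (2) that
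$$\psi(\|v\|_q/m)\ge\psi(\|v'\|_q/m)-\nu(v)\ge2\Phi_0+2C_0m^{-q}-\nu(v).$$
Thus $\Phi(v)\ge\Phi_0+C_0m^{-q}$ for all $v$.

We can therefore compute, in polynomial time, positive rationals $\omega=O(1)$ and $\xi=\Theta(m^{-q})$ such that
$$\text{satisfiable}\Rightarrow\Phi(v)\le\omega-\xi\text{ for some }v\in\{\pm1\}^m,\qquad \text{unsatisfiable}\Rightarrow\Phi\ge\omega+\xi.$$

**The instance.** Let $d=m+1$ and $\eta=\xi/m$. Take
$$a^-=(\eta,\tfrac1m,\dots,\tfrac1m),\qquad a^+=(\rho_+\eta,\tfrac{\rho_-}m,\dots,\tfrac{\rho_-}m).$$
Set $\alpha=1$ for part 1 and $\alpha=0$ for part 2. Define $x_0=(\alpha+\eta\omega,\,0)$ and $x_j=(\alpha+\eta\omega+\eta,\,-w_j)$. The distribution is uniform on the $J=O(m^3)$ examples $(x_j,+1)$ and $(-x_j,-1)$, $j\ge0$. For large $m$ we have $\|x_j\|_2\le3$ and $h_+(\beta)\le\|a^+\|_2\|\beta\|_2\le\|\beta\|_2$.

Call $y(\beta^\top x+b+h_c(\beta))$ the margin of an example under $c$, and let
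$$\Gamma(\beta)=\min_{j\ge0}\beta^\top x_j-\Delta(\beta)/2.$$
The worst-case margins of $(x_j,+1)$ and $(-x_j,-1)$ are $\beta^\top x_j+b+h_-(\beta)$ and $\beta^\top x_j-b-h_+(\beta)$. Their average is $\beta^\top x_j-\Delta(\beta)/2$. So for every bias, some example has margin at most $\Gamma(\beta)$ under some cost. Conversely, the bias $-(h_+(\beta)+h_-(\beta))/2$ makes all margins at least $\Gamma(\beta)$. The function $\Gamma$ is positively homogeneous, and substitution gives
$$\Gamma(1,\eta v)=\alpha+\eta(\omega-\Phi(v)).$$

**Satisfiable case.** Some $\beta=(1,\eta v)$ has $\Gamma(\beta)\ge\alpha+\eta\xi$ and $\|\beta\|_2^2=1+\eta\xi$. The weights $\beta/\Gamma(\beta)$ then achieve $F=0$. Their norm is at most $1$ in part 1, and at most $B:=2/(\eta\xi)$ in part 2.

**Unsatisfiable case.** Let $\beta_0$ be the first coordinate of $\beta$.

- If $\beta_0>0$, then $\Gamma(\beta)\le\beta_0(\alpha-\eta\xi)$.
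- If $\beta_0<0$, then $\beta^\top x_0<0$, so $\Gamma(\beta)<0$.
- If $\beta_0=0$ and $\beta\ne0$, then some $w_j=\pm e_i$ gives $\beta^\top x_j<0$, so $\Gamma(\beta)<0$.

In part 1 it follows that $\Gamma\le1-\eta\xi$ on the unit ball, so $\mathrm{OPT}\ge\eta\xi/J$. In part 2, every classifier with $\beta\neq0$ misclassifies an example under some cost, and constant classifiers have error $1/2$. Both claims hold with $\epsilon=\eta\xi/J$. ∎

## B Proofs of the Lemmas in Section 4

**Proof of Lemma 4.1.** Every offset lies in the stated interval, and both endpoints are offsets by compactness. The convex function $H(\beta,\cdot)$ attains its maximum over the interval at an endpoint. ∎

**Proof of Lemma 4.2.** If $p=\infty$ or $d=1$, the condition holds and $\Delta(\beta)=\sum_i(a_i^+-a_i^-)|\beta_i|$ is convex. Otherwise, substitute $w=a^-\circ\beta$. Then $\Delta=N_\rho-N_{\mathbf 1}$, where $N_\rho(w)=\|\rho\circ w\|_q$.

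At a point $w$ with no zero coordinate, the second derivative of $N_\rho$ in direction $v$ is
$$\begin{aligned}
\partial_v^2N_\rho&=(q-1)N_\rho^{1-q}\left[\sum_i\rho_i^q|w_i|^{q-2}v_i^2-\frac{\big(\sum_i\rho_i^q|w_i|^{q-2}w_iv_i\big)^2}{\sum_i\rho_i^q|w_i|^q}\right]\\
&=(q-1)N_\rho^{1-q}\,\min_{r\in\mathbb R}\sum_i\rho_i^q|w_i|^{q-2}(v_i-rw_i)^2.
\end{aligned}$$
Using $N_\rho\le\rho_{\max}N_{\mathbf 1}$ and $\rho_i\ge\rho_{\min}$, we obtain
$$\partial_v^2N_\rho\ \ge\ \rho_{\max}^{1-q}\rho_{\min}^q\,\partial_v^2N_{\mathbf 1}=\big(\rho_{\min}/\rho_{\max}^{1/p}\big)^q\,\partial_v^2N_{\mathbf 1}.$$
So $\partial_v^2\Delta\ge0$ when $\rho_{\max}^{1/p}\le\rho_{\min}$.

Now take a line that misses the origin and lies in no coordinate hyperplane. On it, $\Delta$ is continuously differentiable and has nonnegative second derivative at all but finitely many points, so it is convex there. Pairs of points spanning such lines are dense, and continuity gives convexity everywhere.

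Conversely, suppose $\rho_i=\rho_{\max}>\rho_{\min}^p=\rho_j^p$. Along the line $w=e_i+re_j$, the spread equals $\psi(|r|)$, with $\psi$ as in Appendix A.2. By (2), it has a strict local maximum at $r=0$, so it is not convex. ∎

**Proof of Lemma 4.4.** A feasible triple has $s\le t$. If it leaves $[-M,M]$, then $s<-M$ or $t>M$. In the first case, every positive example has loss at least $2$ at offset $s$, so the value is at least $2\tau$. The feasible triple $(0,-1,-1)$ has value exactly $2\tau$. In the second case, compare in the same way with $(0,1,1)$. We may thus restrict to $s,t\in[-M,M]$, where the infimum is attained by compactness. By Lemma 4.1, the same argument applies to $\mathrm{OPT}$.

For the inequality, let $e=g(\beta)-\Delta(\beta)\ge0$ and take
$$s=b+h_-(\beta)-(1-\tau)e,\qquad t=b+h_+(\beta)+\tau e.$$
Then $t-s=g(\beta)$. The slopes of $H(\beta,\cdot)$ lie in $[-\tau,1-\tau]$, so each endpoint's risk has increased by at most $\tau(1-\tau)e$. ∎

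## C Proof of the Main Theorem

### C.1 Analysis of Algorithm 1

**Proposition C.1.** *Let $g$ be a majorant and $K=2+(2BU/M)^2$. With probability at least $1-\delta$, we have $F(\hat\beta,\hat b)\le V(g)+9\epsilon_n$, and the number $N$ of repair steps is at most $18Kn\sqrt{\ln(3/\delta)}$. The output's offsets always lie in $[-2M,2M]$.*

*Proof.* On $Z\times[0,1]$, each $f_i$ is convex in $z$ and linear in $\theta$. We have $0\le f_i\le2$, $\|\nabla_zf_i\|_2^2\le2$, $|\partial_\theta f_i|\le2$ and $2\le\|\nabla\chi\|_2^2\le K$. By Lemma 4.4, some $z^*\in Z$ with $\chi(z^*)\le0$ attains $V(g)$. It satisfies $\|z^*\|_2^2\le3$.

*The learner.* Track $\|z-z^*\|_2^2$, which projection onto $Z$ cannot increase. At a repair step, convexity gives $\nabla\chi(z)^\top(z-z^*)\ge\chi(z)>\eta$. The squared distance thus falls by at least $\chi(z)^2/\|\nabla\chi(z)\|_2^2\ge\eta^2/K$. In particular, each repair loop terminates. At gradient step $i$, the squared distance changes by at most
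$$-2\eta\big(f_i(z_i,\theta_i)-f_i(z^*,\theta_i)\big)+2\eta^2.$$
Summing over all steps and dividing by $2\eta$ gives
$$\sum_i\big(f_i(z_i,\theta_i)-f_i(z^*,\theta_i)\big)+\frac{N\eta}{2K}\le\frac52\sqrt n.\tag{3}$$

*The adversary.* For $\theta\in\{0,1\}$, the same telescoping applied to $(\theta_i-\theta)^2$ gives
$$\sum_i\big(f_i(z_i,\theta)-f_i(z_i,\theta_i)\big)\le\frac1{8\eta}+2\eta n\le\frac52\sqrt n.\tag{4}$$

*Concentration.* Let $f=\mathbb Ef_i$ and $\Lambda=\sqrt{2n\ln(3/\delta)}$. The pair $(z_i,\theta_i)$ depends only on earlier examples. Apply the Azuma–Hoeffding inequality three times, with increments of conditional range $2$. With probability at least $1-\delta$,
$$\sum_if_i(z^*,\theta_i)\le\frac{nV(g)}M+\Lambda,\qquad \sum_if_i(z_i,\theta)\ge\sum_if(z_i,\theta)-\Lambda\quad(\theta=0,1).$$
Put $W=\max\{H(\hat\beta,\bar s),H(\hat\beta,\bar t)\}+M\eta$. Adding (3) and (4), and using Jensen's inequality, we find
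$$\frac nM\big(W-V(g)\big)+\frac{N\eta}{2K}\le6\sqrt n+2\Lambda\le9\sqrt{n\ln(3/\delta)}.\tag{5}$$

*The output.* Each $z_i$ has $\chi(z_i)\le\eta$, so their average does too. Hence
$$I:=[\bar t-g(\hat\beta),\,\bar t\,]\subseteq[\bar s-M\eta,\,\bar t\,]\subseteq[-2M,2M].$$
Every point of $I$ either lies between $\bar s$ and $\bar t$ or is within $M\eta$ of $\bar s$. Since $H(\hat\beta,\cdot)$ is convex and $1$-Lipschitz, it is at most $W$ on $I$.

The output's offsets lie in $I$ because $g\ge\Delta$, so $F(\hat\beta,\hat b)\le W$. The endpoints of $I$ are feasible in Definition 4.3, so $V(g)\le W$. Both terms on the left of (5) are therefore nonnegative, and bounding each separately proves the claims. ∎

### C.2 Proof of Theorem 5.1

Suppose a majorant satisfies $g-\Delta\le\kappa h_-$. Since $F+\lambda h_-\le\max_c[R^c+\lambda h_c]$ for $\lambda\ge0$, Lemma 4.4 gives $V(g)\le\mathrm{OPT}_{\kappa\tau(1-\tau)}$. Proposition C.1 then yields the theorem. It remains to choose $g$.

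**Arbitrary norms.** Take $g=\Delta$ if the spread is convex. In general take $g=h_+$, which is a maximum of norms and satisfies $g-\Delta=h_-$.

**Boxes with $p>1$.** Let $\tilde a_i=a_i^+/\max\{\rho_i,\rho_{\max}^{1/p}\}$ and $g(\beta)=h_+(\beta)-\|\tilde a\circ\beta\|_q$. This is the spread of a box whose ratios lie in $[\rho_{\max}^{1/p},\rho_{\max}]$, so it is convex by Lemma 4.2. It is a difference of two $U$-Lipschitz functions. Finally, $(1-\kappa)a_i^-\le\tilde a_i\le a_i^-$ gives $0\le g-\Delta\le\kappa h_-$.

**Boxes with $p=1$.** Here we choose among several majorants, using a standard uniform bound. For fixed $\gamma\in[0,1]$, let $H_\gamma(\beta,s)=\mathbb E(1-\gamma-y(\beta^\top x+s))_+$, and let $\hat H_\gamma$ be its empirical version. Affine scores with $\|\beta\|_2\le B$ and $|s|\le2M$ have Rademacher complexity $O(M/\sqrt n)$. On them the loss is $1$-Lipschitz and at most $3M$. By Bartlett and Mendelson (2002), with probability at least $1-\delta/2$,
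$$\sup_{\|\beta\|_2\le B,\ |s|\le2M}\big|\hat H_\gamma(\beta,s)-H_\gamma(\beta,s)\big|=O(\epsilon_n).\tag{6}$$

Since $h_-(\beta)=\max_ia_i^-|\beta_i|$, the spread is the minimum of the $2d$ majorants $h_+(\beta)\pm a_i^-\beta_i$. One of them agrees with $\Delta$ at a fixed population optimum, so it has $V(g)\le\mathrm{OPT}$ by Lemma 4.4.

Run Algorithm 1 with each majorant on the same sample. Abort any run that exceeds the step bound of Proposition C.1 for failure probability $\delta/2$. With probability at least $1-\delta/2$, the distinguished run finishes with $F\le\mathrm{OPT}+O(\epsilon_n)$. Return the output with the least empirical worst-case risk, computed by Lemma 4.1. By (6) with $\gamma=0$, this choice loses only $O(\epsilon_n)$. ∎

### C.3 Optimality of the Rate

Let $\mathcal C$ be a single cost, let $\mathcal B$ be the ball, and let $d=\max\{1,\lfloor B^2X^2\rfloor\}=\Theta(M^2)$. Consider distributions supported on $Xe_1,\dots,Xe_d$. Every labeling of these points is realized with scores $\beta^\top x+b+h_c(\beta)$ exactly $\pm1$. If $BX\ge1$, use weights $\pm1/X$ and offset $0$; otherwise use a constant classifier.

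Thus $\mathrm{OPT}$ is the Bayes hinge risk, and $F-\mathrm{OPT}$ is at least the excess classification error (Zhang, 2004). On $d$ freely labeled points, the minimax expected excess error is $\Omega(\min\{1,\sqrt{d/n}\})$ (Devroye et al., 1996, Ch. 14). Every learner therefore has expected excess risk $\Omega(\min\{1,M/\sqrt n\})$ on some distribution.

## D Proof for the Approximation Scheme

In this appendix, constants in counts and running times may depend on $p,B,X,U,\gamma$. We first construct a short list that contains a substitute for every weight vector.

**Lemma D.1.** *Given $x_1,\dots,x_n$, one can compute in expected time $(nd)^{O(1)}$ a list $\mathcal L\subset\mathcal B$ with the following property. For every $\beta^*\in\mathcal B$, some $\beta\in\mathcal L$ satisfies*
$$\max_j|(\beta-\beta^*)^\top x_j|\le\tfrac\gamma3,\qquad h_+(\beta)\le h_+(\beta^*)+\tfrac\gamma3,\qquad h_-(\beta)\ge h_-(\beta^*)-\tfrac\gamma3.$$

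*Proof.* Let $\zeta=\gamma/18$. We enumerate polynomially many guesses about $\beta^*$, solve a convex feasibility problem for each, and round the solutions we find. We show that the correct guess gives errors of at most $5\zeta$. The remaining $\zeta$ is reserved for numerical accuracy.

**Guessing the scores.** Start with the zero subspace. While the projection $\beta'$ of $\beta^*$ onto the current subspace has $|(\beta^*-\beta')^\top x_j|>\zeta$ for some $j$, add $x_j$ to the subspace. Each addition raises $\|\beta'\|_2^2$ by more than $\zeta^2/X^2$, so there are at most $(BX/\zeta)^2$ additions.

Enumerate all spans of at most that many examples, together with a $\zeta/X$-net of the radius-$B$ ball in each. One of these $n^{O(1)}$ vectors, $\beta^0$, satisfies $|(\beta^*-\beta^0)^\top x_j|\le2\zeta$ for all $j$.

**Guessing a few coordinates.** Each case below specifies a set $S$ of $O(\ln 4n)$ coordinates. If $S$ is nonempty, let $\zeta_S=\zeta/(U\sqrt{|S|})$, and guess the vector $w$ obtained by rounding $\beta^*_S$ toward zero to multiples of $\zeta_S$. The integer vector $w/\zeta_S$ has squared Euclidean norm $O(|S|)$, and hence $\ell_1$ norm $O(|S|)$. So there are $2^{O(|S|)}$ choices.

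Also guess $k_+$ and $k_-$, the values $h_+(\beta^*)$ rounded up and $h_-(\beta^*)$ rounded down to multiples of $\zeta$. The convex set
$$Q=\big\{\beta\in\mathcal B:\ |(\beta-\beta^0)^\top x_j|\le2\zeta\ \forall j,\quad|\beta_i-w_i|\le\zeta_S\ \forall i\in S,\quad h_+(\beta)\le k_+\big\}$$
contains $\beta^*$, and its points have scores within $4\zeta$ of those of $\beta^*$. It remains to make $h_-$ large.

**Case $q>2$.** Choose $\eta$ with $U\eta^{1-2/q}B^{2/q}=\zeta$, and let $S=\{i:|\beta_i^*|>\eta\}$. This set has constant size, so we can guess it among $d^{O(1)}$ choices. Since $a_i^-\le U$ and $\|\beta^*_{S^c}\|_q^q\le\eta^{q-2}B^2$, we have $h_-(\beta^*_{S^c})\le\zeta$. Any $\beta\in Q$ has $\|\beta_S-\beta_S^*\|_2\le2\zeta/U$, and so
$$h_-(\beta)\ge h_-(\beta_S)\ge h_-(\beta^*_S)-2\zeta\ge h_-(\beta^*)-3\zeta.$$
Thus any point of $Q$ will do.

**A relaxation for $q\le2$.** Find $\bar\beta\in Q$ and magnitudes $\mu_i\ge|\bar\beta_i|$ with
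$$\|\mu\|_2\le B,\qquad h_+(\mu)\le k_+,\qquad h_-(\mu)\ge k_-,\qquad \mu_i\le|w_i|+\zeta_S\ \ (i\in S).$$
The pair $(\beta^*,|\beta^*|)$ is feasible. The problem is convex in the variables $\bar\beta_i$ and $\mu_i^q$: the constraints on $h_\pm(\mu)$ become linear, and $\sum_i(\mu_i^q)^{2/q}$ is convex.

For $i\in S$, now lower $\mu_i$ to $|\bar\beta_i|$. Each entry changes by at most $2\zeta_S$, so afterwards $h_-(\mu)\ge k_--2\zeta$. It suffices to find $\beta$ with
$$\|\beta\|_2\le\|\mu\|_2,\qquad|h_\pm(\beta)-h_\pm(\mu)|\le\zeta,\qquad\max_j|(\beta-\bar\beta)^\top x_j|\le\zeta.\tag{7}$$

**Case $q<2$.** Let $\eta=\zeta/(X\sqrt{2\ln4n})$ and $S=\{i:(a_i^+)^q>\zeta^q\eta^{2-q}/B^2\}$. Evaluating $h_+$ on the indicator vector of $S$ gives
$$|S|\,\zeta^q\eta^{2-q}/B^2\le U^q|S|^{q/2}.$$
Hence $|S|=O(\eta^{-2})=O(\ln4n)$, as required.

For each $i\notin S$ with $\mu_i\le\eta$, independently draw $\beta_i\in\{\pm\mu_i\}$ with mean $\bar\beta_i$. Set $\beta_i=\bar\beta_i$ elsewhere. Then $|\beta|\le\mu$ entrywise, with equality outside $E=\{i\notin S:\mu_i>\eta\}$. Moreover,
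$$\sum_{i\in E}(a_i^+\mu_i)^q\le\frac{\zeta^q\eta^{2-q}}{B^2}\sum_{i\in E}\eta^{q-2}\mu_i^2\le\zeta^q.$$
This proves the first two conditions of (7). By Hoeffding's inequality, each score moves by more than $\zeta$ with probability at most $2e^{-\zeta^2/(2\eta^2X^2)}=1/(2n)$. So the third condition holds with probability at least $1/2$, and we repeat until it does.

**Case $q=2$.** Group the coordinates into $G=O(1)$ blocks according to the values of $a_i^+$ and $a_i^-$, rounded down to multiples of $\zeta/B$. Let $S$ be the union of the blocks of size less than $8(GBX/\zeta)^2\ln4n$, and set $\beta_S=\bar\beta_S$.

For each other block $I$, draw a unit vector $v$ supported on $I$ with independent uniform entries $\pm|I|^{-1/2}$. By Hoeffding's inequality, $\max_j|v^\top x_j|\le\zeta/(2GB)$ with probability at least $1/2$. Repeat until this holds. Since $\|\bar\beta_I\|_2\le\|\mu_I\|_2\le B$, some $r\in[0,2B]$ satisfies $\|\bar\beta_I+rv\|_2=\|\mu_I\|_2$. Set $\beta_I=\bar\beta_I+rv$.

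In total, each score moves by at most $\zeta$. The vectors $\beta$ and $\mu$ have equal Euclidean norms on every block, so their weighted norms agree when the weights are rounded down. Restoring the true weights increases each by an amount in $[0,\zeta]$. This proves (7).

**Numerical accuracy.** Each feasibility problem has polynomially many convex constraints, with polynomially bounded Lipschitz constants on a bounded box. If it is feasible, the subgradient method satisfies all constraints to any inverse-polynomial accuracy in polynomial time. We then raise $\mu_i$ to $|\bar\beta_i|$ where needed and rescale into the ball. For a small enough inverse-polynomial tolerance, this adds at most $\zeta$ to each estimate. ∎

**Proof of Theorem 5.2.** Let $F_\gamma$ and $\hat F_\gamma$ be the worst-case risks built from $H_\gamma$ and $\hat H_\gamma$. Lemma 4.1 applies to both. Consider the polynomially many pairs with $\beta\in\mathcal L$, $b\in\frac\gamma3\mathbb Z$, and all offsets in $[-2M,2M]$. Return one that minimizes $\hat F_\gamma$.

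By Lemma 4.4, some optimal $(\beta^*,b^*)$ has offset interval $[s^*,t^*]\subseteq[-M,M]$. Take $\beta$ from Lemma D.1 and a grid point $b$ within $\gamma/3$ of $b^*$. Every offset of $(\beta,b)$ is within $2\gamma/3$ of a point of $[s^*,t^*]$, so this pair is a candidate. Its sample scores are within $\gamma/3$ of those of $\beta^*$. Consequently,
$$\hat F_\gamma(\hat\beta,\hat b)\le\hat F_\gamma(\beta,b)\le\hat F_0(\beta^*,b^*).$$
Applying (6) at $\gamma$ and at $0$ gives $F_\gamma(\hat\beta,\hat b)\le\mathrm{OPT}+O(\epsilon_n)$ with probability at least $1-\delta$. Both claims follow, since $F\le F_\gamma+\gamma$ and $(1-\gamma)R^c_{0\text{-}1}\le F_\gamma$ for every $c\in\mathcal C$. ∎
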